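# An Exact Sample Threshold for Spurious Local Minimizers of Nonconvex Pairwise Fusion in High-Dimensional Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the local minimizers of the pairwise fusion objective for clustered federated learning (FL) when no device can fit its own model. Each of $m$ devices holds a fixed number $n$ of samples from one of $L$ bounded linear models in $\mathbb R^d$. The noise is Gaussian with level $\sigma$, and the covariates are Gaussian with a common well-conditioned covariance. Both $d$ and $m/d$ are large, and $\log m$ is small relative to $d$. Let $k\le L-1$ be the affine dimension of the true models. We use the smoothed SCAD penalty with a small ridge term and a small tuning parameter of order $d^{-1/2}$. If $k\le n+1$, we prove that *every* local minimizer gathers the devices at a point within $\sigma\sqrt{k/(n+2-k)}+\delta$ of one true model, for any prescribed $\delta>0$. Neither the condition nor the radius can be improved by any continuous, nondecreasing, unbounded penalty of at most quadratic growth acting at the same scale. Thus, in the worst case, $n$ samples per device accommodate exactly $n+2$ clusters. Without noise, and for separated clusters of non-negligible size, repeated minimization with a convex refit recovers all clusters exactly, from arbitrary initial values and without knowledge of $L$.

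## 1 Introduction

Clustered FL assumes that devices fall into unknown groups and trains one model for each group [1]. Yu, Liu, Wang and Sun [2] give every device its own parameter and penalize all pairwise differences with a smoothed version of the SCAD penalty [3]. Their method, FPFC, does not take the number of clusters as an input.

Their analysis has two parts. The algorithm approaches a stationary point, and some local minimizer is statistically accurate. Nothing connects the point that is computed to the point that is accurate. The same gap appears in the work that introduced concave pairwise fusion [4, 5]. Moreover, the statistical result of [2] assumes that every local Gram matrix is invertible, so each device needs at least $d$ samples. Collaboration matters most when devices have far fewer.

We ask how many samples a device needs before every local minimizer finds a true model. We answer this exactly for Gaussian linear models with fixed $n$, large $d$ and $Cd\le m\le e^{d/C}$. In this setting, our contributions are as follows.

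- We show that fusion in $md$ variables is governed by an energy in $k+1$ variables. For smoothed SCAD with a small ridge term and tuning parameter, this energy is determined to leading order by the potential $\sum_l\pi_l(\sigma^2+\|z-\alpha_l\|^2)^{-n/2}$. Here $\alpha_l$ are the true models and $\pi_l$ the cluster proportions.
- For this penalty and $k\le n+1$, every local minimizer, and every approximate second-order stationary point, is centered within $\sigma\sqrt{k/(n+2-k)}+\delta$ of a true model (Theorem 1). No initialization, continuation scheme, separation or balance is assumed.
- We prove a matching converse for all continuous, nondecreasing, unbounded penalties of at most quadratic growth at the scale $d^{-1/2}$ (Theorem 2). In particular, one sample per device suffices for three clusters and, in the worst case, not for four. Convex penalties in this class already fail for two clusters, for every fixed $n$.
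- Without noise, we show that the boundary case $k=n+2$ has no spurious local minimizers for almost all cluster proportions (Theorem 3). For $k\le n+1$ and separated clusters of non-negligible size, we recover the whole partition exactly (Theorem 4).

One minimization identifies one cluster model, so the full partition takes $L$ minimizations. Our constants do not depend on $d$ or $m$, but they are not explicit.

Section 2 reviews earlier work. Section 3 formulates the problem, and Section 4 gives the recovery procedure. Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

## 2 Related work

### 2.1 Clustered federated learning and mixed regression

IFCA [1] is analyzed from a good initial value. Su, Xu and Yang [6] remove this requirement by a moment method that uses some devices with $\tilde\Omega(L)$ samples. Kong et al. [7] and Jain et al. [8] need some batches of size $\tilde\Omega(\sqrt L)$. The joint law of a Gaussian mixture of regressions can now be learned in polynomial time from single samples [9]. These algorithms estimate subspaces or moments, and we do not improve their sample complexity. Our question is whether local minimization of one fixed objective is enough.

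On that question, EM converges globally for two symmetric regressions [10]. In contrast, the likelihood of three Gaussian components can have bad local maxima [11]. We know of no earlier exact threshold, in terms of the number of components, for spurious local minimizers in mixed regression.

### 2.2 Clustering via pairwise fusion

Ma and Huang [4], Ma et al. [5] and Yu et al. [2] show that the oracle estimator is one of the local minimizers. Stokell, Shah and Tibshirani [12] point out that such statements can hold even where no estimator can recover the groups. Poddar and Jacob [13] analyze the global solution of $\ell_0$ fusion with missing entries. The setting closest to ours is that of Hand and Joshi [14], who use convex fusion with one sample per unit. Their guarantee requires the covariates of each cluster to lie in a narrow cone, which excludes Gaussian designs.

Several of our ideas have precedents. The absence of stable equilibria in a harmonic potential is Earnshaw's theorem, which Panigrahy et al. [15] applied to learning. Chen, Li and Song [16] use a gravitational potential for local refinement in mixed regression. The extra mode at the center of a simplex is known for Gaussian mixtures [17]. Extracting one regression at a time by a robust fit appears in [18], and our last refitting step is the error-correction argument of [19]. Lemma 1 is a version of the uniform Gaussianity of projections studied in [20].

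**Notations.** We write $\operatorname{av}_i$ and $\operatorname{av}_{ij}$ for averages over devices and over ordered pairs. We set $\|x\|_{\rm av}^2=\operatorname{av}_i\|x_i\|^2$, $\bar\omega=\operatorname{av}_i\omega_i$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The pseudoinverse of $X$ is $X^+$, and $W_2$ is the quadratic Wasserstein distance. We identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}\subset\mathbb R^{k+1}$.

## 3 Pairwise fusion with few samples per device

The devices are partitioned into clusters $G_1,\dots,G_L$. Device $i\in G_l$ has true model $\beta_i=\alpha_l\in\mathbb R^d$ and observes
$$
y_i=X_i\beta_i+\sigma\varepsilon_i,\qquad X_i\in\mathbb R^{n\times d}. \tag{1}
$$
The objective of [2] is
$$
F(\omega)=\sum_{i=1}^m\frac1n\|y_i-X_i\omega_i\|^2+\frac1{2m}\sum_{i,j=1}^m g(\|\omega_i-\omega_j\|). \tag{2}
$$
When $n<d$, a penalty with a flat tail cannot be used alone.

**Proposition 1.** *Suppose that each $X_i$ has rank $n<d$ and that $g$ is constant on $[t_0,\infty)$. Then $F$ has local minimizers at which all devices are arbitrarily far from all true models.*

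*Proof.* Each set $\{x:X_ix=y_i\}$ is unbounded. Choose the $\omega_i$ successively in these sets, far from the true models and more than $t_0$ apart. The loss is zero and the penalty is locally constant. ∎

**The penalty.** Call $P:[0,\infty)\to[0,\infty)$ a *flat-tailed profile* if it has the following properties.

- It is nondecreasing, nonconstant and eventually constant.
- Its derivative is $P'(t)=t\,w_0(t)$, where $w_0$ is Lipschitz, and is continuously differentiable except at finitely many positive points.

The smoothed SCAD penalty of [2], with tuning parameter $1$ and any smoothing parameter in $(0,1)$, is such a profile. For $\lambda>0$, we use
$$
\phi_\lambda(t)=\lambda^2P(t/\lambda)+\frac\gamma2t^2,\qquad \gamma=\lambda^{2n+3},\qquad g(t)=\frac1d\,\phi_\lambda(\sqrt d\,t). \tag{3}
$$
For SCAD, this $g$ is the penalty of [2] with tuning parameter $\lambda/\sqrt d$, plus the ridge term $\gamma t^2/2$.

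For the converse we allow a much larger class. Call $\phi:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous, nondecreasing, unbounded and $O(1+t^2)$. The associated penalties are
$$
g(t)=\kappa\,\phi(\sqrt d\,t),\qquad\kappa>0. \tag{4}
$$
This class contains (3), with or without smoothing. It also contains $\phi(t)=\log(1+t)$ and $\phi(t)=t^p$ for $0<p\le2$.

**The reduced energy.** The following heuristic is made rigorous in Section 5. Suppose the devices gather around a point $z$. Device $i$ can fit its data by moving a distance of about $\|y_i-X_iz\|/\sqrt d$, and different devices move in almost orthogonal directions. Hence
$$d\|\omega_i-\omega_j\|^2\approx\|y_i-X_iz\|^2+\|y_j-X_jz\|^2 .$$

Accordingly, let $S,S'$ be independent $\chi_n^2$ variables and let $\nu$ be a compactly supported probability measure on $\mathbb R^k$. For $z\in\mathbb R^{k+1}$, put $R_q(z)=\sigma^2+\|z-q\|^2$ and
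$$
\Phi(R,R')=\mathbb E\,\phi\big(\sqrt{RS+R'S'}\big),\qquad
E_\nu(z)=\frac12\iint\Phi\big(R_q(z),R_{q'}(z)\big)\,d\nu(q)\,d\nu(q'). \tag{5}
$$
For $\phi=\phi_\lambda$ with small $\lambda$, the leading nonconstant term of $E_\nu$ is a negative multiple of $U_\nu^2$, where
$$
U_\nu(z)=\int R_q(z)^{-n/2}\,d\nu(q). \tag{6}
$$
The threshold comes from the Laplacian in the first $k$ coordinates. For $z\in\mathbb R^k$ with $R_q(z)>0$,
$$
\Delta R_q^{-n/2}=nR_q^{-n/2-2}\big[(n+2-k)\|z-q\|^2-k\sigma^2\big]. \tag{7}
$$

## 4 Fusion with peeling

Our guarantees apply to any solver that reaches a point of the following kind.

**Definition 1** (second-order stationary point). For the penalty (3), a point $\omega$ is *$\eta$-stationary of second order* if $\|\nabla F(\omega)\|\le\eta\sqrt m/d$ and, for every $h\in\mathbb R^{md}$,
$$
\limsup_{t\to0}\frac{F(\omega+th)+F(\omega-th)-2F(\omega)}{t^2}\ge-\frac\eta d\|h\|^2 .
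$$

Every local minimizer satisfies this definition with $\eta=0$.

**Algorithm 1** (noiseless data). The inputs are $\lambda$, $\eta$ and a threshold $\theta$. Start with $I=\{1,\dots,m\}$ and repeat the following steps until $I$ is empty.

1. **[Fusion]** From any initial value, find an $\eta$-stationary point $\omega$ of second order for (2)–(3) on the devices in $I$.
2. **[Screening]** Let $A=\{i\in I:\|y_i-X_i\bar\omega\|\le\theta\}$.
3. **[Refit]** Let $\hat\alpha$ minimize the convex function $\sum_{i\in A}\|y_i-X_i\alpha\|$.
4. **[Removal]** Output $\hat\alpha$ and $\hat G=\{i\in I:y_i=X_i\hat\alpha\}$, and delete $\hat G$ from $I$.

**Remark 1 (Cost of the fusion step).** Suppose that $w_0$ is $C^2$ and constant near zero, as it is after rounding the corners of the smoothed SCAD weight. On the event of Lemma 1 below, the gradient and Hessian of $F$ have Lipschitz constants $\ell=O(d)$ and $\varrho=O(\sqrt d)$.

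Perturbed gradient descent finds, with high probability, a point with $\|\nabla F\|\le\epsilon$ and $\nabla^2F\succeq-\sqrt{\varrho\epsilon}\,I$ in $\tilde O(\ell(F(\omega^{\rm init})-\inf F)/\epsilon^2)$ steps [21]. Taking $\epsilon$ to be a small multiple of $d^{-5/2}$ gives Definition 1. Each step exchanges one vector in each direction with each device. The number of rounds is therefore polynomial in $m$, $d$ and the initial objective value.

## 5 Theoretical guarantees

We use two assumptions.

**Assumption 1** (Gaussian data). The rows of the $X_i$ are independent $N(0,\Sigma)$ vectors, with $\operatorname{tr}\Sigma=d$ and $K^{-1}I\preceq\Sigma\preceq KI$. The $\varepsilon_i$ are independent $N(0,I_n)$ vectors, independent of the covariates.

**Assumption 2** (Boundedness). The true models lie in an affine subspace $V$ of dimension $k\ge1$, within $\Sigma$-distance $D$ of a point of $V$. Also, $0\le\sigma\le D$.

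For $L\ge2$, one can always take $k=L-1$. The objective is equivariant under translations, so we place the point of Assumption 2 at the origin. The results hold in the regime
$$
d\ge C,\qquad Cd\le m\le e^{d/C}. \tag{8}
$$

Fix a $\Sigma$-orthonormal basis $b_1,\dots,b_k$ of $V$. Let $\mathcal B$ be the set of $\Sigma$-unit vectors that are $\Sigma$-orthogonal to $V$. Every $z\in\mathbb R^d$ can be written as $\sum_{j\le k}z_jb_j+z_{k+1}b$ with $b\in\mathcal B$ and $z_{k+1}\ge0$. We write $[z]=(z_1,\dots,z_{k+1})$, so that $\|z-\beta_i\|_\Sigma=\|[z]-[\beta_i]\|$.

Let $\hat\nu$ be the empirical law of the $[\beta_i]$. Put $B_i=X_i/\sqrt d$ and $Y_i^b=X_i(b_1,\dots,b_k,b)\in\mathbb R^{n\times(k+1)}$.

**Lemma 1** (Regularity of the data). *Under Assumptions 1 and 2, for each $\eta>0$ there is $C=C(n,k,K,D,\eta)$ such that, under (8), the following hold with probability at least $1-e^{-d/C}$.*

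- *(E1) For every $b\in\mathcal B$, the empirical law of $([\beta_i],Y_i^b,\varepsilon_i)$ is within $W_2$-distance $\eta$ of $\hat\nu\otimes\mathcal N$, where $\mathcal N$ is the standard Gaussian law.*
- *(E2) For all $i\ne j$, the singular values of the $d\times2n$ matrix $(B_i^\top,-B_j^\top)$ lie in $[1-\eta,1+\eta]$.*

**Definition 2** (Regular sequence). Fix $n,k,K,D$. A sequence of data sets is *regular* if $d,m\to\infty$, (E1) and (E2) hold with $\eta\to0$, the noise level converges, and $\hat\nu$ converges weakly to some $\nu$. The energy $E_\nu$ is then formed with the limiting noise level.

**Lemma 2** (Reduction). *Fix $\lambda$ and use the penalty (3). Along a regular sequence, let $\omega$ be $o(1)$-stationary of second order. Then $\|\bar\omega\|$ and $d\operatorname{av}_i\|\omega_i-\bar\omega\|^2$ stay bounded. Every limit point $z^*$ of $[\bar\omega]$ satisfies $\nabla E_\nu(z^*)=0$ and $\nabla^2E_\nu(z^*)\succeq0$.*

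For $k\le n+1$, define
$$
r_*=\sigma\sqrt{\frac{k}{n+2-k}} .
$$

**Lemma 3** (No stable point away from the models). *Let $k\le n+1$ and $\delta>0$. There is $\lambda_0=\lambda_0(n,D,\delta,P)>0$ with the following property. Let $\phi=\phi_\lambda$ with $\lambda\le\lambda_0$, let $\sigma\le D$, and let $\nu$ be supported in the ball of radius $D$ in $\mathbb R^k$. If $\nabla E_\nu(z)=0$ and $\nabla^2E_\nu(z)\succeq0$, then $\nu\{q:\|q-z\|<r_*+\delta\}>0$.*

These lemmas give the main result.

**Theorem 1** (No spurious local minimizers). *Suppose that Assumptions 1 and 2 hold and that $k\le n+1$. Fix a flat-tailed profile $P$, a number $\delta>0$, and $0<\lambda\le\lambda_0(n,D,\delta,P)$. There is $C=C(n,K,D,\delta,P,\lambda)$ such that, under (8), the following holds with probability at least $1-e^{-d/C}$.*

*Every $C^{-1}$-stationary point of second order of (2)–(3), and in particular every local minimizer, satisfies*
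$$
\operatorname{av}_i\|\omega_i-\bar\omega\|_\Sigma^2\le\min\{\delta^2,C/d\},\qquad \min_l\|\bar\omega-\alpha_l\|_\Sigma<r_*+\delta .
$$
*Moreover, at least $m/C$ devices satisfy $\|\bar\omega-\beta_i\|_\Sigma<r_*+\delta$.*

The penalty does not depend on $L$, $k$, $\sigma$ or $\Sigma$. The number of clusters enters only through $k$. For example, one sample per device is enough for any number of clusters whose models lie in a plane.

For the converse, we show that a well of the reduced energy produces an actual local minimizer of $F$. This requires no smoothness of the penalty.

**Lemma 4** (Lifting a well). *Let $\phi$ be admissible. Consider a regular sequence and the penalty (4) with $\kappa\to0$. Suppose that $0<\delta<1$ and*
$$
E_\nu(0)<\min_{\|z\|=\delta}E_\nu(z). \tag{9}
$$
*Then $F$ eventually has a local minimizer at which a fraction $1-o(1)$ of the devices satisfy $\|\omega_i\|_\Sigma\le\delta$.*

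We say that the devices have *configuration* $(q_l,\pi_l)_{l\le L}$ if $[\alpha_l]=q_l$ and $\big||G_l|-\pi_lm\big|\le1$ for all $l$. The *simplex of radius $r$* is the configuration with $L=k+1$ and equal proportions, whose points form a regular simplex with center $0$ and circumradius $r$.

**Theorem 2** (The threshold and the radius are exact). *Suppose that Assumption 1 holds. Let $k\ge1$ and $r,\delta>0$, and let $\phi$ be any admissible function. Fix a configuration of one of the following types.*

- *(a) The simplex of radius $r$, where $(n+2-k)r^2\le k\sigma^2$.*
- *(b) Any configuration sufficiently close to that simplex, where $(n+2-k)r^2<k\sigma^2$. The required closeness depends on $n,k,r,\sigma,\delta$ but not on $\phi$.*
- *(c) The simplex of any radius $r$, if $\phi$ is convex.*

*There is $C$, independent of $d$ and $m$, such that under (8) the following holds with probability at least $1-e^{-d/C}$. For every $\kappa\in(0,1/C]$, the objective (2) with penalty (4) has a local minimizer at which at least $(1-\delta)m$ devices satisfy $\|\omega_i\|_\Sigma\le\delta$.*

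In case (a), these devices are at distance at least $r-\delta$ from every true model. If $k\le n+1$, we may take $r=r_*$, so the radius in Theorem 1 cannot be reduced. If $k\ge n+2$, every $r$ is allowed, even when $\sigma=0$. Hence $n+3$ clusters can defeat every admissible penalty, however well separated they are.

For $\sigma=0$ and $k\ge n+3$, case (b) shows that the failure persists on an open set of configurations. At the boundary $k=n+2$ it is exceptional.

**Theorem 3** (The boundary case). *Suppose that Assumption 1 holds, $\sigma=0$ and $k=n+2$. Let $q_1,\dots,q_L$ be distinct points that affinely span $\mathbb R^k$. For almost every vector of proportions $(\pi_l)$, the conclusion of Theorem 1 holds for the configuration $(q_l,\pi_l)$ with $r_*=0$. Here $\lambda_0$ and $C$ also depend on the configuration.*

Finally, we recover the whole partition.

**Theorem 4** (Exact recovery). *Suppose that Assumptions 1 and 2 hold, $\sigma=0$ and $k\le n+1$. Suppose also that $|G_l|\ge\pi_0m$ for all $l$ and $\|\alpha_l-\alpha_{l'}\|_\Sigma\ge\Delta_0$ for $l\ne l'$, where $\pi_0,\Delta_0>0$. There are $\lambda,\eta,\theta,C>0$, depending only on $n,K,D,\pi_0,\Delta_0,P$, such that under (8) the following holds with probability at least $1-e^{-d/C}$. Whichever points are returned in the fusion steps, Algorithm 1 stops after $L$ passes and outputs exactly the pairs $(\alpha_l,G_l)$.*

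**Remark 2 (Sample size).** Theorem 4 allows $n=\max\{1,L-2\}$ samples per device and $m=O(d)$ devices, with no logarithmic factor and no sample splitting.

**Remark 3 (Small dimension).** If $d$ is too small for (8), each device can append independent $N(0,1)$ covariates whose true coefficients are zero. Both assumptions are preserved, and the theorems apply to the enlarged problem once $m$ is large enough.

## 6 Conclusion

In high-dimensional Gaussian regression, nonconvex pairwise fusion with $n$ samples per device behaves like a potential of order $n$ generated by the true models. This gives an exact worst-case capacity of $n+2$ clusters and an exact error radius for local minimizers. Smoothed SCAD with a small ridge term attains both.

Several questions remain. The constants come from a compactness argument, and exact recovery is proved only without noise. The converse does not cover bounded, strictly increasing penalties, or scalings outside Theorem 2. We also do not prove that the ADMM iteration of FPFC avoids saddle points. When it is run with the penalty (3), Theorem 1 applies whenever it reaches a second-order stationary point.

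# Appendix

## A Regularity of the data

### A.1 Proof of Lemma 1

Diagonalize $\Sigma$. Each entry of the Gram matrix in (E2) is then an average of $d$ independent subexponential variables with norms $O(K)$. The expected Gram matrix is the identity. By Bernstein's inequality and a union bound, (E2) fails with probability at most $2m^2n^2e^{-cd}$, where $c=c(n,K,\eta)>0$.

Let $W(b)$ be the distance in (E1). We first show that $\mathbb EW(b)\le\eta/4$ for large $m$, uniformly in the true models. Partition the ball of radius $D$ in $\mathbb R^k$ into $M$ cells of diameter at most $\eta/16$. Moving each $[\beta_i]$ to a representative of its cell changes $W(b)$ by at most $\eta/8$.

Let $t_j$ be the expected squared $W_2$-distance between $\mathcal N$ and the empirical law of $j$ samples from it. The sequence $t_j$ is bounded and tends to zero. Coupling cell by cell bounds the expected squared distance after the move by $M\max_{j\le m}jt_j/m$. This tends to zero, which proves the claim.

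For fixed $b$, the quantity $W(b)$ is an $m^{-1/2}$-Lipschitz function of independent standard Gaussian variables. Hence $\mathbb P(W(b)>\eta/2)\le e^{-m\eta^2/32}$.

When $m\ge d$, the stacked matrix of the $X_i\Sigma^{-1/2}$ has norm at most $3\sqrt{mn}$, except with probability $e^{-m/2}$. On that event, $|W(b)-W(b')|\le3\sqrt n\,\|b-b'\|_\Sigma$. The set $\mathcal B$ has an $\eta/(6\sqrt n)$-net of size $e^{C_1d}$, with $C_1=C_1(n,\eta)$. The total failure probability is therefore at most
$$
2m^2n^2e^{-cd}+e^{-m/2}+e^{C_1d-m\eta^2/32}.
$$
Under (8) with $C$ large, this is at most $e^{-d/C}$. ∎

### A.2 Consequences

For $x\in\mathbb R^d$ and the corresponding $b\in\mathcal B$, we have $X_ix=Y_i^b[x]$. Thus (E1) gives
$$
W_2\big(\text{empirical law of }X_ix,\ N(0,\|x\|_\Sigma^2I_n)\big)\le\eta\|x\|_\Sigma\qquad\text{for all }x. \tag{A.1}
$$
For $\eta\le1/4$, it follows that
$$
\operatorname{av}_i\|X_ix\|\ge\tfrac12\|x\|_\Sigma,\qquad \operatorname{av}_i\|X_ix\|^2\le2n\|x\|_\Sigma^2. \tag{A.2}
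$$
By duality, for all vectors $c_i\in\mathbb R^n$,
$$
\|\operatorname{av}_iB_i^\top c_i\|\le\sqrt{2nK/d}\;\|c\|_{\rm av}. \tag{A.3}
$$

Now take a regular sequence and points $z\in\mathbb R^d$, possibly depending on the data, with $[z]\to z^*$. Let $b$ correspond to $z$, and write
$$
Y_i=Y_i^b,\qquad \rho_i=y_i-X_iz=Y_i([\beta_i]-[z])+\sigma\varepsilon_i .
$$
Let $(q,Y,\varepsilon)\sim\nu\otimes\mathcal N$ and $\rho=Y(q-z^*)+\sigma\varepsilon$, with the limiting $\sigma$. Primes denote an independent copy. For independent uniform indices $i,j$, (E1) implies that
$$
(\rho_i,Y_i,\rho_j,Y_j)\Rightarrow(\rho,Y,\rho',Y'),\quad\text{with uniformly integrable squared norms.} \tag{A.4}
$$
Given $q$, the vector $\rho$ has law $N(0,R_q(z^*)I_n)$. Hence
$$
E_\nu(z^*)=\tfrac12\,\mathbb E\,\phi(\|(\rho,\rho')\|). \tag{A.5}
$$

We will compare with the interpolating point $\omega_i^0=X_i^+y_i$, which has zero loss. By (E2),
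$$
\|\omega^0\|_{\rm av}=O(d^{-1/2}),\qquad \sqrt d\,\|\omega^0_i-\omega^0_j\|\le(1+o(1))\|(y_i,y_j)\|\quad\text{uniformly in }i,j. \tag{A.6}
$$

## B Proof of Theorem 1

Write $w(t)=w_0(t/\lambda)+\gamma$. This function is bounded and Lipschitz, and $w\ge\gamma$. In every dimension, $x\mapsto\phi_\lambda(\|x\|)$ has gradient $w(\|x\|)x$. This gradient is Lipschitz with a constant $M$ that does not depend on the dimension.

Unless $\|x\|$ is one of finitely many positive *exceptional radii*, the Hessian form is
$$
Q(x,h)=w(\|x\|)\|h\|^2+w'(\|x\|)\langle x,h\rangle^2/\|x\|,
$$
where the second term is zero at $x=0$. At the exceptional radii, set $Q(x,h)=M\|h\|^2$. Then $|Q(x,h)|\le M\|h\|^2$ everywhere, and $Q(x,h)$ bounds the upper second difference quotient at $x$ in direction $h$.

For every $z^*$, the variable $\|(\rho,\rho')\|$ has no atom at a positive radius. Dominated convergence in (A.5) therefore shows that $E_\nu$ is $C^2$, with
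$$
\nabla E_\nu(z^*)=-\mathbb E\big[w(\|(\rho,\rho')\|)\,Y^\top\rho\big],\qquad
v^\top\nabla^2E_\nu(z^*)v=\tfrac12\,\mathbb E\,Q\big((\rho,\rho'),(Yv,Y'v)\big). \tag{B.1}
$$

### B.1 Proof of Lemma 2

Constants in $O(\cdot)$ may depend on $n,k,K,D,P,\lambda$. Put
$$
z=\bar\omega,\quad u_i=\sqrt d\,(\omega_i-z),\quad w_{ij}=w(\|u_i-u_j\|),\quad \bar w_i=\operatorname{av}_jw_{ij}.
$$

**Step 1: boundedness.** Freeze the weights, and define the convex quadratic
$$
F^w(x)=\sum_i\frac1n\|y_i-X_ix_i\|^2+\frac1{4m}\sum_{i,j}w_{ij}\|x_i-x_j\|^2 .
$$
It satisfies $\nabla F^w(\omega)=\nabla F(\omega)$. Let $T=\frac dmF^w(\omega)$. Since $\operatorname{av}_iu_i=0$,
$$
T\ge\frac dn\operatorname{av}_i\|y_i-X_i\omega_i\|^2+\frac\gamma2\|u\|_{\rm av}^2 .
$$
We have $X_iz=y_i-(y_i-X_i\omega_i)-B_iu_i$. So (A.2) gives $\|z\|=O(1+\sqrt T)$, and hence $\|\omega-\omega^0\|_{\rm av}=O(1+\sqrt T)$. By convexity, (A.6) and Definition 1,
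$$
T\le\frac dmF^w(\omega^0)+\frac dm\langle\nabla F(\omega),\omega-\omega^0\rangle\le O(1)+o(1)(1+\sqrt T).
$$
Thus $T$, $\|z\|$ and $\|u\|_{\rm av}$ are bounded. Pass to a subsequence with $[z]\to z^*$.

**Step 2: the position of each device.** Let $s_i=\frac{2d}n(y_i-X_i\omega_i)$ and $(\mathcal Lx)_i=\operatorname{av}_jw_{ij}(x_i-x_j)$. Differentiating (2) gives
$$
(\mathcal Lu)_i=B_i^\top s_i+e_i,\qquad e_i=\sqrt d\,\nabla_{\omega_i}F(\omega),\qquad \|e\|_{\rm av}=o(d^{-1/2}). \tag{B.2}
$$
The weights are bounded, so (B.2) and (E2) give $\|s\|_{\rm av}=O(1)$.

Set $\tilde u_i=B_i^\top s_i/\bar w_i$. By (A.3), both $\operatorname{av}_j\tilde u_j$ and $\operatorname{av}_jw_{ij}\tilde u_j$ have norm $O(d^{-1/2})$, uniformly in $i$. Since
$$
(\mathcal L\tilde u)_i=B_i^\top s_i-\operatorname{av}_jw_{ij}\tilde u_j ,
$$
we obtain $\|\mathcal L(u-\tilde u)\|_{\rm av}=O(d^{-1/2})$. For every family $x$,
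$$
\operatorname{av}_i\langle x_i-\bar x,(\mathcal Lx)_i\rangle=\tfrac12\operatorname{av}_{ij}w_{ij}\|x_i-x_j\|^2\ge\gamma\|x-\bar x\|_{\rm av}^2 .
$$
Apply this to $x=u-\tilde u$, whose mean is $O(d^{-1/2})$. It gives $\|u-\tilde u\|_{\rm av}=O(d^{-1/2})$.

Now $\rho_i=B_iu_i+\frac n{2d}s_i$, and $B_iB_i^\top\to I$ uniformly in $i$. Therefore, with errors measured in $\|\cdot\|_{\rm av}$,
$$
s_i=\bar w_i\rho_i+o(1),\qquad u_i=B_i^\top\rho_i+o(1). \tag{B.3}
$$

For $i\neq j$, let $O_{ij}:\mathbb R^{2n}\to\mathbb R^d$ be the isometry in the polar decomposition of $(B_i^\top,-B_j^\top)$. Let $O_{ii}$ be any isometry. The diagonal pairs contribute $O(1/m)$ to mean squares. So (E2) and (B.3) give
$$
u_i-u_j=O_{ij}(\rho_i,\rho_j)+o(1)\quad\text{in mean square over pairs.} \tag{B.4}
$$

**Step 3: the gradient.** Averaging (B.2) over $i$ gives $\operatorname{av}_iX_i^\top s_i=-\sqrt d\operatorname{av}_ie_i=o(1)$. Take inner products with $b_1,\dots,b_k,b$ and use (B.3). This yields $\operatorname{av}_{ij}w_{ij}Y_i^\top\rho_i\to0$.

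By (B.4), $w_{ij}-w(\|(\rho_i,\rho_j)\|)\to0$ in probability. The weights are bounded, so (A.4) and (B.1) give $\nabla E_\nu(z^*)=0$.

**Step 4: the Hessian.** Fix $v\in\mathbb R^{k+1}$. Put $x=(b_1,\dots,b_k,b)v$ and $h_i=x-X_i^+X_ix$. Then $X_ih_i=0$, so the loss is constant in the direction $h$. Also $\|h\|^2\le mK\|v\|^2$. Definition 1 gives
$$
\tfrac12\operatorname{av}_{ij}Q\big(u_i-u_j,\sqrt d\,(h_i-h_j)\big)\ge-o(1). \tag{B.5}
$$
By (E2), in mean square over pairs,
$$
\sqrt d\,(h_i-h_j)=-B_i^+Y_iv+B_j^+Y_jv=-O_{ij}(Y_iv,Y_jv)+o(1).
$$

The form $Q$ is even in its second argument and depends only on the Gram matrix of its two arguments. It is continuous away from the exceptional radii, which have probability zero in the limit. The terms of (B.5) are bounded by a constant multiple of $\|Y_i\|^2+\|Y_j\|^2$, so they are uniformly integrable. By (B.4), (A.4) and (B.1), the left side of (B.5) converges to $v^\top\nabla^2E_\nu(z^*)v$. This limit is therefore nonnegative. ∎

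### B.2 Proof of Lemma 3

Consider (B.1) at the point $z$. If $R_q(z)>0$, Gaussian conditioning gives $\mathbb E[Y\mid q,\rho]=\rho\,(q-z)^\top/R_q(z)$. Hence
$$
\nabla E_\nu(z)=\int c(q)\,(z-q)\,d\nu(q),\qquad c(q)=\frac{\mathbb E\big[w(\|(\rho,\rho')\|)\,\|\rho\|^2\mid q\big]}{R_q(z)} .
$$
If $R_q(z)=0$, then $q=z$ and $\rho=0$, and we may set $c(q)=\gamma n$. The weights $c(q)$ are bounded and at least $\gamma n$. So, for every $k$, each critical point lies in the convex hull of the support of $\nu$. In particular, $z\in\mathbb R^k$ and $\|z\|\le D$.

Let $P_\infty$ be the final value of $P$, and define
$$
\Theta(s,s')=(2\pi)^{-n}\int_{\mathbb R^n\times\mathbb R^n}\big[P_\infty-P(\|(x,x')\|)\big]\,e^{-s\|x\|^2/2-s'\|x'\|^2/2}\,dx\,dx' .
$$
The integrand has compact support, so $\Theta$ is smooth. Also $\Theta(0,0)>0$. For $R,R'>0$, a change of variables gives
$$
\Phi(R,R')=\lambda^2P_\infty+\frac{\gamma n}2(R+R')-\lambda^{2n+2}(RR')^{-n/2}\,\Theta(\lambda^2/R,\lambda^2/R').
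$$
Since $\gamma=\lambda^{2n+3}$, it follows that
$$
E_\nu=\tfrac12\lambda^2P_\infty-\tfrac12\Theta(0,0)\,\lambda^{2n+2}\,\big(U_\nu^2+\mathcal R_\lambda\big). \tag{B.6}
$$
At points of norm at most $D$ whose distance from the support of $\nu$ is at least $\delta$, the remainder $\mathcal R_\lambda$ and its first two derivatives are $O(\lambda)$. The implied constant depends only on $n,k,D,\delta,P$.

Now suppose that $\|z-q\|\ge r_*+\delta$ for $\nu$-almost every $q$. Then $\delta^2\le R_q(z)\le5D^2$, and the bracket in (7) satisfies
$$
(n+2-k)\big(\|z-q\|^2-r_*^2\big)\ge\delta^2 .
$$
Therefore $\Delta(U_\nu^2)(z)\ge2U_\nu(z)\Delta U_\nu(z)\ge c_0$, where $c_0=c_0(n,D,\delta)>0$. For $\lambda\le\lambda_0$, (B.6) gives $\Delta E_\nu(z)<0$. This contradicts $\nabla^2E_\nu(z)\succeq0$. Only finitely many $k$ satisfy $k\le n+1$, so $\lambda_0$ can be chosen independently of $k$. ∎

### B.3 Completion of the proof

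For each integer $j\geq1$, choose $C_j\ge j$ so that Lemma 1 holds with $\eta=1/j$ for all $k\le n+1$. Suppose that the theorem fails with $C=C_j$ for every $j$. Then for each $j$ there is a data set satisfying (8), (E1) and (E2), with a $C_j^{-1}$-stationary point of second order that violates the conclusion.

By compactness, a subsequence is regular. By Lemma 2, the bound on $\operatorname{av}_i\|\omega_i-\bar\omega\|_\Sigma^2$ eventually holds along it. On a further subsequence, $[\bar\omega]$ converges to a second-order stationary point $z^*$ of $E_\nu$.

By Lemma 3, the open ball of radius $r_*+\delta$ about $z^*$ has positive $\nu$-mass. The radius $r_*$ is continuous in $\sigma$. By the portmanteau theorem, the fraction of devices with $\|\bar\omega-\beta_i\|_\Sigma<r_*+\delta$ has a positive lower limit. This fraction eventually exceeds $1/C_j$, so every part of the conclusion holds. This is a contradiction. ∎

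## C Proof of Theorem 2

### C.1 Proof of Lemma 4

Put
$$
J(\omega)=\frac{F(\omega)}{m\kappa}=\frac1{n\kappa}\operatorname{av}_i\|y_i-X_i\omega_i\|^2+\frac12\operatorname{av}_{ij}\phi\big(\sqrt d\,\|\omega_i-\omega_j\|\big).
$$
Let $N(\omega)=\operatorname{av}_i\min\{\|\omega_i\|_\Sigma,1\}$ and $\Omega=\{\omega:N(\omega)\le\delta\}$. By (A.6), $\omega^0\in\Omega$ eventually. By (A.4)–(A.6) and the growth bound on $\phi$, we have $\limsup J(\omega^0)\le E_\nu(0)$.

For a fixed data set, the sublevel sets of $J$ in $\Omega$ are compact. Indeed, $\phi$ is unbounded, so all differences $\omega_i-\omega_j$ are bounded on such a set. Also, some device has $\|\omega_i\|_\Sigma\le\delta$. Let $\hat\omega$ minimize $J$ over $\Omega$. Then
$$
\limsup J(\hat\omega)\le E_\nu(0). \tag{C.1}
$$

Choose an index $j_0$ such that $z=\hat\omega_{j_0}$ and $u_i=\sqrt d\,(\hat\omega_i-z)$ satisfy $\operatorname{av}_i\phi(\|u_i\|)\le2J(\hat\omega)$. Let $i,j$ be independent uniform indices. Since $\phi(t)\to\infty$, the variables $\|u_i\|$ are tight. Hence $\|\hat\omega_i-z\|_\Sigma\to0$ in probability, and
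$$N(\hat\omega)-\min\{\|z\|_\Sigma,1\}\to0 .$$
Every subsequence therefore has a further subsequence with $[z]\to z^*$ and $\|z^*\|\le\delta$.

Since $\kappa\to0$, (C.1) gives $\operatorname{av}_i\|y_i-X_i\hat\omega_i\|^2\to0$. Thus $B_iu_i-\rho_i\to0$ in probability. By (A.2), $\operatorname{av}_i\|B_iu_j\|^2\le2nK\|u_j\|^2/d$ for each $j$. Thus $B_iu_j\to0$ in probability. For $i\ne j$, (E2) now gives
$$
(1+\eta)\|u_i-u_j\|\ge\big\|\big(B_i(u_i-u_j),\,B_j(u_j-u_i)\big)\big\|=\|(\rho_i,\rho_j)\|+o_{\mathbb P}(1).
$$
The function $\phi$ is nonnegative, continuous and nondecreasing. So (A.4), (A.5) and Fatou's lemma yield $\liminf J(\hat\omega)\ge E_\nu(z^*)$.

With (C.1) and (9), this forces $\|z^*\|<\delta$. Hence, eventually, $N(\hat\omega)<\delta$, and $\hat\omega$ is an interior point of $\Omega$. It is therefore a local minimizer of $F$. Moreover, the fraction of devices with $\|\hat\omega_i\|_\Sigma\le\delta$ tends to one. The initial subsequence was arbitrary, so both conclusions hold along the whole sequence. ∎

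### C.2 Wells of the reduced energy

We verify (9) in each case, after decreasing $\delta$ if necessary. In particular, we assume $\delta<\min\{1,r\}$.

The function $\Phi$ is a Gaussian integral of a function of polynomial growth, so it is smooth on $(0,\infty)^2$. Fix $R'>0$ and let $H(s)=\mathbb E\phi(\sqrt{s+R'S'})$. This function is continuous, nondecreasing and unbounded, with at most linear growth. We have
$$\Phi(R,R')=H(0)+\int_0^\infty\mathbb P(S>s/R)\,dH(s).$$
Write $\Phi_1$ and $\Phi_{11}$ for the derivatives in the first argument. Using the $\chi_n^2$ density,
$$
R^{(n+2)/2}\,\Phi_1(R,R')=c_n\int_0^\infty s^{n/2}e^{-s/(2R)}\,dH(s),\qquad c_n>0 .
$$
The right side is positive and has a positive derivative in $R$. Hence, for every admissible $\phi$,
$$
\Phi_1>0,\qquad \Phi_{11}>-\frac{n+2}{2R}\,\Phi_1 . \tag{C.2}
$$

Let $\nu_0$ be the uniform measure on the vertices $q_l$ of the simplex, and put $R=r^2+\sigma^2$. Let $z'$ be the projection of $z$ on $\mathbb R^k$. We have
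$$
\sum_lq_l=0,\qquad \frac1L\sum_l\langle q_l,z\rangle^2=\frac{r^2}k\|z'\|^2,\qquad R_{q_l}(z)=R-2\langle q_l,z\rangle+\|z\|^2 .
$$

**Case (a).** Expand (5) around $(R,R)$. The mixed derivative is multiplied by the squared average increment of the $R_{q_l}$, which is $\|z\|^4$. Thus
$$
E_{\nu_0}(z)-E_{\nu_0}(0)=\Phi_1\|z\|^2+\frac{2r^2}k\,\Phi_{11}\|z'\|^2+O(\|z\|^3).
$$
The coefficient of $z_{k+1}^2$ is $\Phi_1>0$. By (C.2), the total coefficient of $\|z'\|^2$ is strictly greater than
$$
\Phi_1\Big(1-\frac{(n+2)r^2}{kR}\Big).
$$
This quantity is nonnegative exactly when $(n+2-k)r^2\le k\sigma^2$. So $0$ is a strict local minimizer, and (9) holds for all small $\delta$.

**Case (b).** By (C.2), $\Phi$ is a convex function of $R^{-n/2}$ when its other argument is fixed. Jensen's inequality in each argument gives, for every configuration with law $\nu$ and every $z$ outside its support,
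$$
E_\nu(z)\ge\tfrac12\Phi(\tilde R,\tilde R),\qquad \tilde R=U_\nu(z)^{-2/n}.
$$
Also $E_\nu(0)\le\frac12\Phi(R_{\max},R_{\max})$, where $R_{\max}=\max_lR_{q_l}(0)$. Since $\Phi$ is strictly increasing, (9) follows from
$$
\max_{\|z\|=\delta}U_\nu(z)<R_{\max}^{-n/2}. \tag{C.3}
$$
This is an open condition on the configuration, and it does not involve $\phi$. For the simplex,
$$
U_{\nu_0}(z)=R^{-n/2}\Big[1-\frac n{2R}\Big(\|z\|^2-\frac{(n+2)r^2}{kR}\|z'\|^2\Big)\Big]+O(\|z\|^3).
$$
The strict inequality in (b) therefore gives (C.3) for $\nu_0$ and small $\delta$. It then holds for all nearby configurations.

**Case (c).** A convex admissible $\phi$ is strictly increasing on a half-line. For $R'>0$, the map $s\mapsto\sqrt{s^2S+R'S'}$ is strictly convex. Its values all lie in that half-line when $S'$ is large, which has positive probability. So $s\mapsto\Phi(s^2,R')$ is strictly convex.

For $0<\|z\|<r$, Jensen's inequality gives
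$$
E_{\nu_0}(z)\ge\tfrac12\Phi(\bar s^2,\bar s^2),\qquad \bar s=\frac1L\sum_l\sqrt{R_{q_l}(z)} .
$$
By the Cauchy–Schwarz inequality, $\sqrt{R\,R_{q_l}(z)}\ge\sigma^2+\langle q_l,q_l-z\rangle$. Averaging over $l$ gives $\bar s^2\ge R$.

If the $R_{q_l}(z)$ are not all equal, Jensen's inequality is strict. If they are all equal, then $\bar s^2=R+\|z\|^2>R$. In both cases $E_{\nu_0}(z)>E_{\nu_0}(0)$, which gives (9).

### C.3 Completion of the proof

Choose $D$ so that Assumption 2 holds for the given configuration. If no constant $C$ worked, the construction in Appendix B.3 would give a regular sequence, with $\kappa\to0$, along which no local minimizer has the stated property. The limit $\nu$ is the law of the given configuration, and it satisfies (9). This contradicts Lemma 4. ∎

## D Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

For $\pi\in(0,\infty)^L$ and $z\in\mathbb R^k\setminus\{q_1,\dots,q_L\}$, let $U_\pi(z)=\sum_l\pi_l\|z-q_l\|^{-n}$. The derivative of $\nabla U_\pi(z)$ with respect to $\pi_l$ is a nonzero multiple of $z-q_l$. These vectors span $\mathbb R^k$, so $(z,\pi)\mapsto\nabla U_\pi(z)$ is a submersion.

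By the parametric form of Sard's theorem, for almost every $\pi$ all critical points of $U_\pi$ are nondegenerate. This property is invariant under scaling of $\pi$, so it holds for almost every probability vector. Fix such a vector, and let $\nu$ be the law of the configuration.

We claim that the conclusion of Lemma 3 holds for this $\nu$, with $r_*=0$, when $\lambda$ is small. Otherwise there are $\lambda\to0$ and second-order stationary points of $E_\nu$ at distance at least $\delta$ from every $q_l$. By Appendix B.2, these points lie in the convex hull of the $q_l$.

By (B.6), any limit point $z$ satisfies $\nabla U_\pi(z)=0$ and $\nabla^2U_\pi(z)\preceq0$ on $\mathbb R^k$. By (7), with $k=n+2$ and $\sigma=0$, this Hessian has trace zero. It therefore vanishes, which contradicts nondegeneracy. This proves the claim, and the argument of Appendix B.3 completes the proof. ∎

### D.2 Proof of Theorem 4

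Choose $\theta>0$ so small that
$$
\theta^2\le\Delta_0/2,\qquad \tau:=2n\theta^2+6\theta/\Delta_0<\pi_0^2/(8n).
$$
Put $t=2\theta/\Delta_0$ and $\eta_1=\min\{1/4,t^{3/2}\}$.

Apply Theorem 1 with $\delta=\theta^2$ to every nonempty union of clusters. This fixes $\lambda$ and $\eta$. Apply Lemma 1 with tolerance $\eta_1$ to every single cluster. Each of these sets has at least $\pi_0m$ devices, and $L\le1/\pi_0$. After enlarging $C$, all these events hold together with probability at least $1-e^{-d/C}$.

Suppose inductively that $I$ is a nonempty union of clusters. By Theorem 1, $\|\bar\omega-\alpha_l\|_\Sigma\le\theta^2$ for some cluster $G_l\subseteq I$. By (A.2) and Markov's inequality, at most $2n\theta^2|G_l|$ devices of $G_l$ lie outside $A$.

For any other cluster $G_{l'}\subseteq I$, the vector $x=\alpha_{l'}-\bar\omega$ has $\|x\|_\Sigma\ge\Delta_0/2$. A device $i\in G_{l'}\cap A$ therefore satisfies $\|X_ix\|\le t\|x\|_\Sigma$. By (A.1), the fraction of such devices in $G_{l'}$ is at most
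$$
\mathbb P(\sqrt S\le2t)+\eta_1^2/t^2\le3t .
$$
Hence the symmetric difference $A\triangle G_l$ has at most $\tau m$ elements.

For every $x\ne0$, the triangle inequality, (A.2) and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
\sum_{i\in A}\big(\|y_i-X_i(\alpha_l+x)\|-\|y_i-X_i\alpha_l\|\big)
&\ge\sum_{i\in G_l}\|X_ix\|-\sum_{i\in A\triangle G_l}\|X_ix\|\\
&\ge m\Big(\frac{\pi_0}2-\sqrt{2n\tau}\Big)\|x\|_\Sigma>0 .
\end{aligned}
$$
Thus $\hat\alpha=\alpha_l$. Almost surely, $X_i(\beta_i-\alpha_l)\ne0$ for every $l$ and every $i\notin G_l$, so $\hat G=G_l$. The remaining devices again form a union of clusters, and the result follows by induction. ∎
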